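\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Sp}{{\mathbb S}}
\newcommand{\pa}{\partial}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\lambda}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\hx}{\hat{x}}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\bf The safe distance between a reference point scatterer and an unknown sound-soft target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A point scatterer placed far from an unknown target can serve as a phase reference, because the two interact weakly. We ask how far is far enough if the target is only known to be sound-soft and to lie in a given region. In the plane, one distance is safe for all such targets, however strongly they trap waves. For a disk of radius $R$ and large $kR$, we bound the largest interaction from both sides at every distance beyond $3R$, and find that the safe distance has exactly the order $kR^2$. In three dimensions, a safe distance exists if $k^2$ is below the second Dirichlet eigenvalue of the region, and does not exist if $k^2$ is above it. In the latter case a target can hide the reference point at any distance. In a larger region it can also imitate, to any accuracy, the phaseless data of a target located elsewhere.

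\vspace{.2in}\noindent{\bf AMS subject classifications:} 35P25, 35J05, 35R30, 78A46
\end{abstract}

\section{Introduction}

Many scattering experiments record the intensity of a wave but not its phase. The modulus of the far field pattern does not change when the target is translated, so these data cannot locate the target. Ji, Liu and Zhang \cite{JLZ} removed this difficulty by adding a known point scatterer far from the target. Their algorithms use no information about the shape of the target. We study whether the position of the point can also be chosen without such information.

We first fix the scattering problem. An {\em obstacle} is a bounded open set $D\subset\R^n$, $n=2,3$, with Lipschitz boundary and connected exterior. It may have several components, and it is always sound-soft. For a wave number $k>0$ and $\hth\in\Sp^{n-1}$, the total field $u_D(x,\hth)=e^{ikx\cdot\hth}+u^s_D(x,\hth)$ satisfies
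\[
\Delta u_D+k^2u_D=0\quad\mbox{in }\R^n\setminus\ov D,\qquad u_D=0\quad\mbox{on }\pa D,
\]
and $u^s_D$ is radiating. Its far field pattern is $u_D^\infty(\hx,\hth)$. We normalize far field patterns so that the outgoing fundamental solution $\Phi(\cdot,y)$ has the pattern $e^{-ik\hx\cdot y}$.

After a point scatterer of strength $\tau\in\C$ is added at $z_0\notin\ov D$, the pattern becomes
\begin{equation}\label{weak}
u^\infty_{D\cup\{z_0\}}(\hx,\hth,\tau)=u^\infty_D(\hx,\hth)+\tau e^{ikz_0\cdot(\hth-\hx)}+E_D(\hx,\hth,\tau).
\end{equation}
By \cite[Theorem 2.1]{JLZ}, the interaction $E_D$ is $O(\rho^{(1-n)/2})$ when the distance $\rho$ from $z_0$ to the target tends to infinity. The phase retrieval scheme, the stability estimates and the sampling methods of \cite{JLZ} all rest on this fact. However, the implied constant contains the inverse of a boundary integral operator on the unknown boundary $\pa D$. This leads to the following question.

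\medskip
{\bf (Q):\quad\em Given $k$ and a region $\Omega$, how far away must $z_0$ be for the interaction to be small for every obstacle $D\subset\Omega$?}
\medskip

Uniform bounds over classes of obstacles are usually proved by compactness, under a uniform connectedness condition on the exterior \cite{Rondi,MR}. That condition excludes almost closed cavities, and without it the resolvent near the obstacle can be arbitrarily large \cite{CWS}. For a fixed scatterer, Burq \cite{Burq} and Cardoso and Vodev \cite{CV} proved that trapping does not affect high frequency resolvent bounds beyond some radius. Datchev and Jin \cite{DJ} showed that this radius can be arbitrarily large for radial potential wells in the unit ball; see also \cite{Cap} for penetrable disks. Those examples need a large refractive index. Wu and Yang \cite{WY} recently produced an effect of order one at any distance with a sound-soft reflector, whose diameter grows with the distance. A polarizable point can be cloaked from outside \cite{MN}, and objects can be disguised \cite{Lai}, by means of materials with negative parameters. None of these results answers {\bf (Q)}.

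The answer depends on the dimension. Our main result, Theorem \ref{sharp}, concerns the plane. Let $\Omega$ be the disk $B_R$ of radius $R$ about the origin, with $kR$ large. In the model of \cite{JLZ}, the supremum over $D\subset B_R$ of the root mean square of $E_D/\tau$ is
\[
\asymp\Big(\frac{kR^2}{|z_0|}\Big)^{1/2}\quad\mbox{if }|z_0|\ge CkR^2,
\qquad\quad
\ge e^{ck^2R^2}\quad\mbox{if }3R\le|z_0|\le ckR^2,
\]
with absolute constants. Thus the Fraunhofer distance $kR^2$ is the right scale even for resonant targets. The proof rests on a linear unique continuation estimate, Theorem \ref{growth}, whose constant is independent of the obstacle and has the optimal exponent.

In three dimensions there is a threshold at the second Dirichlet eigenvalue $\la_2(\Omega)$. If $k^2<\la_2(\Omega)$, the estimate of \cite{JLZ} is uniform in $D$. If $k^2>\la_2(\Omega)$, no distance is safe: for each $z_0$ there are targets which make the reference point almost invisible. If $\Omega$ has room for two such resonators and all multiple scattering is included, a target inside $\Omega$ can imitate the phaseless data of an arbitrary translate of $\Omega$ avoiding $z_0$.

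Several ideas come from earlier work. The contrast between the dimensions parallels that for eigenvalue multiplicities \cite{Cheng,CdV}. The eigenvalue $\la_2$ appears, for another reason, in the uniqueness theorem of Gintides \cite{Gin}. Growth of planar solutions is linked to their sign changes and nodal geometry in \cite{NPS,LMNN}. We also use Zalcman's rescaling argument \cite{Zal}, an inequality of Dong \cite{Dong}, and the approximation of potentials by small holes \cite{CM,DMM}.

Section \ref{Pre} gives exact formulas for the interaction, a criterion for it to be uniformly weak, and a construction of resonant obstacles. Sections \ref{Two} and \ref{Three} treat two and three dimensions. Section \ref{Disc} describes the consequences for target reconstruction.

\section{Preliminaries}\label{Pre}

\subsection{Scattering by an obstacle and a point scatterer}

Let $G_D=\Phi+G^s_D$ be the outgoing Dirichlet Green function, and put $g_D(z):=G_D^s(z,z)$. We use three standard consequences of Green's formula (cf.\ \cite{CK}). The far field pattern of $G_D(\cdot,z)$ is $u_D(z,-\hx)$. Moreover,
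\begin{equation}\label{flux}
\Im G_D(x,y)=\gamma\int_{\Sp^{n-1}}u_D(x,\hth)\ov{u_D(y,\hth)}\,ds(\hth),
\qquad
\Im\int_{\pa D}\ov w\,\pa_\nu w\,ds=\gamma\|w^\infty\|_{L^2}^2
\end{equation}
for every radiating solution $w$ outside $D$. Here $\nu$ is the outward normal, $\gamma=1/(8\pi)$ for $n=2$, and $\gamma=k/(16\pi^2)$ for $n=3$.

In \cite{JLZ} the point is excited by the incident wave, and the wave it emits is scattered by $D$. This gives
\begin{equation}\label{model1}
u^\infty_{D\cup\{z_0\}}=u_D^\infty(\hx,\hth)+\tau e^{ikz_0\cdot\hth}\,u_D(z_0,-\hx).
\end{equation}
In the Foldy--Lax model \cite{Foldy,HMS} the point is also excited by the waves coming from $D$. For $\tau g_D(z_0)\ne1$, this gives
\begin{equation}\label{model2}
u^\infty_{D\cup\{z_0\}}=u_D^\infty(\hx,\hth)+\frac{\tau}{1-\tau g_D(z_0)}\,u_D(z_0,\hth)\,u_D(z_0,-\hx).
\end{equation}
In both models the target enters only through the triple
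\[
\T_D(z_0):=\big(u_D^\infty,\ u_D(z_0,\cdot),\ g_D(z_0)\big).
\]
Convergence of triples will always be uniform in the directions. In \eqref{model1}, the root mean square of $E_D$ equals $|\tau|\,\I_D(z_0)$, where
\[
\I_D(z):=\Big(\frac1{|\Sp^{n-1}|}\int_{\Sp^{n-1}}|u^s_D(z,\hth)|^2ds(\hth)\Big)^{1/2}.
\]

\subsection{A criterion for uniformly weak interaction}

From now on $\Omega$ is a smooth connected obstacle, and $\la_j(\Omega)$ are its Dirichlet eigenvalues, counted with multiplicity. We call the interaction {\em uniformly weak in $\Omega$} if there are $C$ and $\rho_0$, depending only on $k$ and $\Omega$, such that
\begin{equation}\label{uniform}
|u_D^s(z_0,\hth)|\le C\rho^{\frac{1-n}2},\qquad |g_D(z_0)|\le C\rho^{1-n}
\end{equation}
for all obstacles $D\subset\Omega$, all $\hth$, and all $z_0$ with $\rho:={\rm dist}(z_0,\Omega)\ge\rho_0$. Then $u_D^\infty$ is bounded uniformly in $D$. For bounded $\tau$, also $E_D=O(\rho^{(1-n)/2})$ uniformly in $D$ in both models.

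A {\em $D$-solution} in an open set $O\supset\ov D$ is a function $v\in C(\ov O)\cap H^1(O)$ which vanishes on $\ov D$ and solves the Helmholtz equation in $O\setminus\ov D$. Total fields, extended by zero, are $D$-solutions.

\begin{lemma}\label{criterion}
Let $\Omega\Subset\Omega_1\Subset\Omega_2\Subset\Omega_3$ be smooth obstacles. Suppose that there is a constant $A$ such that
\begin{equation}\label{inward}
\max_{\pa\Omega_1}|v|\le A\max_{\ov{\Omega_3}\setminus\Omega_2}|v|
\end{equation}
for every obstacle $D\subset\Omega$ and every $D$-solution $v$ in $\Omega_3$. Then the interaction is uniformly weak in $\Omega$.
\end{lemma}

\begin{proof}
We claim that $\max_{\pa\Omega_1}|u^s|\le C\sup_{\Omega_3}|u^i|$ for every $D\subset\Omega$ and every incident field $u^i$ that is regular near $\ov{\Omega_3}$. Otherwise there are obstacles and fields with $\max_{\pa\Omega_1}|u_j^s|=1$ and $u_j^i\to0$ uniformly in $\Omega_3$.

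The exterior Dirichlet problem for $\Omega_1$ is well posed in the maximum norm \cite{CK}. Hence a subsequence of $u_j^s$ converges in $C^1_{loc}(\R^n\setminus\ov{\Omega_1})$ to a radiating solution $w$. By \eqref{inward}, applied to the total fields, $w\ne0$. The total fields have zero energy flux through $\pa\Omega_2$, and so does $w$. Then $w=0$ by \eqref{flux} and Rellich's lemma, a contradiction.

The same exterior problem gives $|u^s(z_0)|\le C\rho^{(1-n)/2}\max_{\pa\Omega_1}|u^s|$ for large $\rho$. Taking for $u^i$ a plane wave or $\Phi(\cdot,z_0)$ proves \eqref{uniform}.
\end{proof}

\subsection{Obstacles with a prescribed resonance}

Let $D_0$ be a smooth obstacle and $Q$ one of its components. Put $\Gamma:=\pa Q$ and $D':=D_0\setminus Q$, and fix $z\notin\ov{D_0}$. For a real measure $f$ on $\Gamma$, define
\[
w_f(x):=\int_\Gamma\pa_{\nu(y)}G_{D_0}(x,y)\,df(y),\qquad
W_f(\hth):=\int_\Gamma\pa_\nu u_{D_0}(y,\hth)\,df(y)=w_f^\infty(-\hth).
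\]
When $f$ is a function, $w_f$ is the radiating solution with boundary values $f$ on $\Gamma$ and $0$ on $\pa D'$.

We call $f$ {\em admissible} if there are Lipschitz domains $U_1,\dots,U_J\subset Q$ with disjoint closures, and compact sets $I_1,\dots,I_J\subset\Gamma$, such that
\begin{enumerate}[(1)]
\item $\la_1(U_j)<k^2$, and $U_j$ coincides with $Q$ in a neighborhood of $I_j$;
\item $f$ is supported in $\bigcup I_j$, and has a sign $s_j\in\{\pm1\}$ on each $I_j$.
\end{enumerate}

\begin{theorem}\label{resonance}
Let $f$ be admissible, let $t\in\R$, and assume that $d:=t-i\gamma\|W_f\|_{L^2}^2\ne0$. Then there are obstacles $D_j$, each consisting of $D'$ and finitely many balls with disjoint closures in $Q$, such that
\begin{equation}\label{rankone}
\T_{D_j}(z)\longrightarrow\T_{D_0}(z)+\frac1d\Big(W_f(-\hx)W_f(\hth),\ w_f(z)W_f(\hth),\ w_f(z)^2\Big).
\end{equation}
\end{theorem}

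The proof uses auxiliary scatterers, governed by $-\Delta u+\mu u=k^2u$ outside $D'$ and $u=0$ on $\pa D'$. Here $\mu\ge0$ is the sum of a bounded density in $Q$ and a bounded surface density on $\Gamma$. These problems are well posed by Rellich's lemma, unique continuation and the Fredholm alternative, so their triples are defined. Fix a large ball $B$. The {\em resolvent} of a scatterer is the inverse of $-\Delta+\mu$ in $B$, with Dirichlet conditions on $\pa B$ and on the obstacle, extended by zero to $L^2(B)$. For an ordinary obstacle, $\mu=0$.

\begin{lemma}\label{continuity}
Consider scatterers contained in $\ov{D_0}$. If their resolvents converge strongly to the resolvent of such a scatterer, then their triples at $z$ converge to its triple.
\end{lemma}

\begin{proof}
Let $u_j$ be the total fields for a convergent sequence of incident directions, or for the point source at $z$. Suppose first that the scattered fields are bounded in $L^2(B)$. By Caccioppoli's inequality and Green's representation formula, a subsequence converges in $L^2(B)$, and in $C^1_{loc}$ outside $\ov{D_0}$, with a radiating limit.

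Let $\chi\in C_c^\infty(B\setminus\{z\})$ equal $1$ near $\ov{D_0}$. Then $\chi u_j$ is the $j$th resolvent applied to $k^2\chi u_j-[\Delta,\chi]u_j$. So the limit solves the limiting scattering problem, which has only one solution. If the scattered fields were unbounded, normalizing them would give in the same way a nonzero solution with zero incident field. This is impossible.
\end{proof}

\begin{lemma}\label{mode}
Let $f$ be admissible. There is $0\le V\in L^\infty(Q)$ such that $k^2$ is a simple Dirichlet eigenvalue of $-\Delta+V$ in $Q$, with a real eigenfunction $\varphi$ satisfying $s_j\pa_\nu\varphi>0$ on each $I_j$.
\end{lemma}

\begin{proof}
Let $V_T$ equal $k^2-\la_1(U_j)>0$ on $U_j$ and $T$ on the rest of $Q$. Put $R_T:=(-\Delta+V_T)^{-1}$ on $L^2(Q)$. By monotone convergence of forms and compact embedding, $R_T$ converges in norm as $T\to\infty$. The limit $R_\infty$ is the direct sum of the corresponding Dirichlet inverses on the $U_j$, extended by zero. The kernel of $1-k^2R_\infty$ is spanned by the positive normalized ground states $\varphi_j$ of the $U_j$.

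Let $\Sigma:=\{\sigma\in\C^J:\ 1/2<|\sigma_j|<2\mbox{ for all }j\}$. For $\sigma\in\Sigma$ we solve
\begin{equation}\label{ift}
\varphi-R_T(k^2-c)\varphi=0,\qquad \varphi=\sum_j\sigma_j\varphi_j+y,\qquad c=\sum_jc_j{\bf 1}_{U_j},
\end{equation}
for $(c_j)\in\C^J$ and $y\perp\varphi_1,\dots,\varphi_J$. When $T=\infty$, the pair $(c,y)=(0,0)$ is a solution. The linearization there is
\[
(c,y)\mapsto(1-k^2R_\infty)y+k^{-2}\sum_jc_j\sigma_j\varphi_j,
\]
which is invertible uniformly in $\sigma$. For large $T$, the implicit function theorem gives a solution that is holomorphic in $\sigma\in\Sigma$ and real for real $\sigma$. It tends to zero uniformly as $T\to\infty$. Thus $\varphi$ is an eigenfunction of $-\Delta+V_T+c$ with eigenvalue $k^2$.

Take $\sigma=(1,\dots,1)$. The positive normalized ground state of this operator has eigenvalue at most $k^2$. Its limit points as $T\to\infty$ are therefore nonzero nonnegative combinations of the $\varphi_j$. For large $T$ it is not orthogonal to $\varphi$. Hence $k^2$ is the lowest eigenvalue, and it is simple.

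Fix such a large $T$. The set of $\sigma$ where the holomorphic Fredholm family $1-R_T(k^2-c(\sigma))$ has a kernel of dimension at least two is thus a proper analytic subset of the connected set $\Sigma$. It cannot contain a nonempty open subset of $\R^J$. Choose a real $\sigma$ outside it with $s_j\sigma_j<0$ for all $j$, and put $V:=V_T+c\ge0$. By boundary regularity, $\varphi$ is $C^1$-close to $\sigma_j\varphi_j$ near $I_j$. Hopf's lemma gives $\pa_\nu\varphi_j<0$ on $I_j$, and the sign condition follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{resonance}]
Take $V$ and $\varphi$ from Lemma \ref{mode}, with $\|\varphi\|_{L^2}=1$. Put $\psi:=\pa_\nu\varphi\in H^{1/2}(\Gamma)\cap C(\Gamma)$. The measure $f/\psi$ is nonnegative, so it is a weak$^*$ limit of smooth positive functions. The right side of \eqref{rankone} is continuous along weak$^*$ convergent sequences. It is therefore enough to prove \eqref{rankone} for $f=a\psi$, with $a$ smooth and positive.

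Consider the auxiliary scatterer with
\[
\mu=(V+\eta){\bf 1}_Q\,dx+(\eps a)^{-1}ds|_\Gamma,
\]
where $\eps,\eta>0$ are small. Write $\langle\cdot,\cdot\rangle$ for the bilinear pairing on $\Gamma$. Since $k^2$ is a simple eigenvalue, the Dirichlet-to-Neumann map of $-\Delta+V+\eta-k^2$ in $Q$ is
\[
\xi\mapsto\Lambda_r(\eta)\xi-\eta^{-1}\langle\psi,\xi\rangle\psi,
\]
where $\Lambda_r(\eta)$ is real, symmetric and analytic near $\eta=0$. Put $\Lambda(\eta)\xi:=\Lambda_r(\eta)\xi-\pa_\nu w_\xi$.

Let $u_0$ be $u_{D_0}(\cdot,\hth)$ or $G_{D_0}(\cdot,z)$. Outside $D_0$, the corresponding total field of the auxiliary scatterer is $u_0+w_\xi$, where $\xi$ is its trace on $\Gamma$. The jump condition on $\Gamma$ reads
\begin{equation}\label{jump}
\big[(\eps a)^{-1}+\Lambda(\eta)\big]\xi=\pa_\nu u_0+\eta^{-1}\langle\psi,\xi\rangle\psi .
\end{equation}
By G\aa rding's inequality, the real part of the sesquilinear form of the operator in brackets is at least $c\|\xi\|^2_{H^{1/2}}+c\eps^{-1}\|\xi\|^2_{L^2}$. So its inverse $P:H^{-1/2}\to H^{1/2}$ is uniformly bounded, and $\|P\|_{L^2\to H^{1/2}}=O(\eps^{1/2})$. By density, $P\to0$ strongly on $H^{-1/2}$. Also, $P$ is symmetric and $P=\eps a-\eps P\Lambda(\eta)a$. As $\eps,\eta\to0$, it follows that
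\[
\eps^{-1}P\psi\to f\ \mbox{ in }H^{1/2},\qquad
\langle\psi,P\psi\rangle=\eps\langle\psi,f\rangle-\eps^2\langle f,\Lambda(0)f\rangle+o(\eps^2).
\]

Now choose
\[
\eta:=\eps\langle\psi,f\rangle+\eps^2\big(t-\Re\langle f,\Lambda(0)f\rangle\big),
\]
which is positive for small $\eps$. By \eqref{flux}, $\Im\langle f,\Lambda(0)f\rangle=-\gamma\|W_f\|^2_{L^2}$. Hence $\eta-\langle\psi,P\psi\rangle=\eps^2(d+o(1))$. Solving \eqref{jump}, we obtain
\[
\xi=P\pa_\nu u_0+\frac{\langle P\psi,\pa_\nu u_0\rangle}{\eta-\langle\psi,P\psi\rangle}\,P\psi
\ \longrightarrow\ \frac{\langle f,\pa_\nu u_0\rangle}{d}\,f
\]
in $H^{1/2}$, uniformly in $\hth$. The last numerator is $W_f(\hth)$ or $w_f(z)$. This proves \eqref{rankone} for the auxiliary scatterers.

It remains to replace each of them by an obstacle. Move the surface density slightly into $Q$, cut off the volume density near $\Gamma$, and mollify. This approximates $\mu$, in the norm of forms on $H_0^1(B)$, by densities $0\le V'\in C_c^\infty(Q)$. For such a density we use the following theorem \cite{DMM} (see also \cite{CM}). In each cube of a grid, remove the concentric ball whose capacity relative to the inscribed ball equals the integral of $V'$ over the cube. As the mesh tends to zero, the Dirichlet resolvents of the perforated domains converge strongly to the resolvent of $-\Delta+V'$. For a fine mesh, these balls have disjoint closures in $Q$. Lemma \ref{continuity} and a diagonal argument finish the proof.
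\end{proof}

\section{The safe distance in two dimensions}\label{Two}

In this section $n=2$, and $c,C$ denote positive absolute constants.

\subsection{A growth estimate independent of the obstacle}

\begin{theorem}\label{growth}
For every $k,R>0$, every obstacle $D\subset B_R$ and every $D$-solution $v$ in $B_{5R}$,
\begin{equation}\label{growthest}
\max_{2R\le|x|\le5R}|v|\le e^{C(1+k^2R^2)}\max_{3R\le|x|\le5R}|v|.
\end{equation}
In particular, the interaction is uniformly weak in every planar region at every wave number.
\end{theorem}

The idea is that fast growth forces many local patterns of alternating signs, while the topology of the plane limits their number. For a real continuous function $v$, a {\em cross of level} $t>0$ is a pair of piecewise smooth simple arcs $\ell^+,\ell^-$ with exactly one common point, at which they cross transversally, such that
\[
\pm v>-t\ \mbox{ on }\ell^\pm,\qquad \pm v>4t\ \mbox{ at both ends of }\ell^\pm.
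\]
A cross persists under uniformly small perturbations of $v$.

\begin{lemma}\label{count}
Let $D\subset B_1$, and let $v$ be a real $D$-solution in $B_5$ with $|v|\le1$ for $|x|\ge3$. If $s\ge1$, then any family of pairwise disjoint crosses with levels in $(s/2,s]$ has at most $5k^2$ members.
\end{lemma}

\begin{proof}
Call a component $U$ of $\{\pm v>s\}$ {\em high} if $M:=\max_{\ov U}|v|>2s$. In $U$ we have $-\Delta(|v|-s)\le k^2M$, and $|v|-s\in H_0^1(U)$. The solution of $-\Delta p=1$ in $H_0^1(U)$ is at most $|U|/(4\pi)$ \cite{Tal}. Hence
\[
M/2<M-s\le k^2M|U|/(4\pi),
\]
so $|U|>2\pi/k^2$. Since $U\subset B_3$, the numbers $N^\pm$ of high components of the two signs satisfy $N^++N^-\le5k^2$.

Take $N$ crosses from the family. For each sign, form the multigraph whose vertices are the high components of that sign and whose edges are the arcs $\ell_1^\pm,\dots,\ell_N^\pm$. Each edge joins the components containing its ends. The cycle spaces $Z^\pm\subset\mathbb F_2^N$ of these graphs have dimensions at least $N-N^\pm$.

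An element of $Z^\pm$ is represented by closed curves made of the chosen arcs $\ell_i^\pm$ and of paths in $\{\pm v>s\}$. Such paths miss all the arcs $\ell_i^\mp$. So a positive and a negative system of curves meet only at the centers of the crosses used by both, and they do so transversally. Closed planar curves have an even number of transversal intersections. Thus $Z^+$ and $Z^-$ are orthogonal in $\mathbb F_2^N$. Therefore $(N-N^+)+(N-N^-)\le N$, that is, $N\le N^++N^-$.
\end{proof}

Write $B(x,s)$ for the open disk with center $x$ and radius $s$, and put $\omega(x,s):=1+\sup_{B(x,s)}|v|$.

\begin{lemma}\label{local}
There is an absolute constant $\eps\in(0,1/8]$ with the following property. If $v$ is a real solution of the Helmholtz equation in $B(x,r)$, where $kr\le1$, and this disk contains no cross of level at least $1$, then
\[
\omega(x,2\eps r)\le3\,\omega(x,\eps r).
\]
\end{lemma}

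\begin{proof}
We first show that an entire harmonic function $V=\Re F$ which is not affine has crosses of arbitrarily high level. There are $z_j\in\C$ and $\nu_j\ge2$ such that
\begin{equation}\label{WV}
|F(z_j)|\to\infty,\qquad F(z_je^{\zeta/\nu_j})/F(z_j)\to e^\zeta\quad\mbox{locally uniformly in }\zeta\in\C.
\end{equation}
For a polynomial, take $z_j\to\infty$ and $\nu_j=\deg F$. For transcendental $F$, this is the Wiman--Valiron theorem \cite{Hay}, with points of maximum modulus $z_j$ on suitable circles and central indices $\nu_j$. The function $\Re e^\zeta$ has a cross of level $1$, formed by the polygonal arcs
\[
\ell^+=[\,2,\ -1,\ -1+2\pi i,\ 2+2\pi i\,],\qquad
\ell^-=[\,2+\pi i,\ -2+\pi i,\ -2+3\pi i,\ 2+3\pi i\,].
\]
Pass to a subsequence along which $\arg F(z_j)$ converges, and translate this cross vertically to compensate for the limit. The map $\zeta\mapsto z_je^{\zeta/\nu_j}$ is injective on horizontal strips of height $3\pi$. By \eqref{WV}, for large $j$ it carries the translated cross to a cross of $V$ of level $|F(z_j)|$.

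Now scale so that $x=0$ and $r=1$. If the lemma were false, there would be a counterexample $v_j$ for each $\eps=1/j$, $j\ge8$. Consider the pairs $(y,s)$ with
\[
|y|\le1/2,\qquad0<s\le1/8,\qquad\omega_j(y,2s)\ge3\,\omega_j(y,s).
\]
They form a compact set, since $\omega_j\ge1$ and $v_j$ is uniformly continuous on $B_{3/4}$. Choose such a pair $(y_j,s_j)$ maximizing $(1/2-|y|)/s$. The maximum $A_j$ is at least $j/2$, so $s_j\to0$. By maximality,
\[
\omega_j(y,s_j)<3\,\omega_j(y,s_j/2)\qquad\mbox{for }|y-y_j|<A_js_j/2.
\]
Applying this along chains of disks shows that the functions
\[
V_j(\zeta):=v_j(y_j+s_j\zeta)/\omega_j(y_j,s_j)
\]
are locally uniformly bounded. Their wave numbers tend to zero. Along a subsequence, $V_j$ converges locally uniformly to an entire harmonic function $V$, and $1/\omega_j(y_j,s_j)\to b\ge0$. We have
\[
b+\sup_{B_1}|V|=1,\qquad b+\sup_{B_2}|V|\ge3.
\]
An affine function satisfies $\sup_{B_2}|V|\le2\sup_{B_1}|V|$, so $V$ is not affine. Hence $V$ has a cross of level at least $1$. For large $j$ so does $V_j$. Since $\omega_j\ge1$, the function $v_j$ has such a cross in $B_1$, a contradiction.
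\end{proof}

\begin{proof}[Proof of Theorem \ref{growth}]
By scaling and by taking real and imaginary parts, we may assume that $R=1$, that $v$ is real, and that $|v|\le1$ for $3\le|x|\le5$. Put
\[
K:=\max\{1,k\},\qquad L(r):=1+\log\max_{r\le|x|\le5}(1+|v|).
\]
We must show that $L(2)\le CK^2$. Fix $3/2\le r-\delta<r\le2$.

{\em Step 1. The distance to the crosses.} Every cross in $\{r-\delta\le|x|\le5\}$ has level below $e^{L(r-\delta)}$. Apply Lemma \ref{count} with $s=1,2,4,\dots$. It shows that this annulus contains at most
\[
N:=CK^2L(r-\delta)
\]
pairwise disjoint crosses of level at least $1$.

Let $\varrho_0:=\delta/(2K)$ and $\mathcal A:=\{r-\delta/2\le|x|\le9/2\}$. For $x\in\mathcal A$, let $\varrho(x)$ be the largest $s\le\varrho_0$ such that $B(x,s)$ contains no cross of level at least $1$. This function is $1$-Lipschitz, and it is positive because $v$ is continuous. For $s\le\varrho_0$, a $2s$-separated subset of $\{\varrho<s\}$ has at most $N$ points. Hence $|\{\varrho<s\}|\le4\pi s^2N$. With $\beta:=\varrho_0^{-1}+\sqrt N$, we get
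\begin{equation}\label{L1}
\int_{\mathcal A}\frac{dx}{\varrho}\le\beta|\mathcal A|+\int_\beta^\infty\frac{4\pi N}{\sigma^2}\,d\sigma\le C\delta^{-1}K\sqrt{L(r-\delta)}.
\end{equation}

{\em Step 2. A circle with controlled growth.} Let $r\le|x_0|\le3$ and $y:=3x_0/|x_0|$. The circles about $y$ with radii in $[3-r,\,3-r+\delta/2]\subset[1,3/2]$ lie in $\mathcal A$. By \eqref{L1}, one of them, say $\mathcal C$, satisfies
\begin{equation}\label{J}
\frac{2\pi}{\varrho_0}\le J:=\int_{\mathcal C}\frac{ds}{\varrho}\le C\delta^{-2}K\sqrt{L(r-\delta)}.
\end{equation}
If $x,x'\in\mathcal C$ and $|x'-x|\le\eps\varrho(x)/2$, then $\varrho(x')\le\frac32\varrho(x)$. So Lemma \ref{local} gives
\[
\omega(x',\eps\varrho(x'))\le\omega(x,2\eps\varrho(x))\le3\,\omega(x,\eps\varrho(x)).
\]
The point of $\mathcal C$ farthest from the origin has modulus at least $4$. There $\varrho=\varrho_0$ and $\omega(x,\eps\varrho)\le2$. Start at this point and go around $\mathcal C$ in steps of arc length $\eps\varrho(x)/2$. Each full step contributes at least $\eps/3$ to $J$. Thus $\omega(x,\eps\varrho(x))\le e^{CJ}$ on $\mathcal C$.

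Since $|d\log\varrho|\le ds/\varrho$, we also have $\varrho\ge\varrho_0e^{-J}\ge e^{-2J}$ on $\mathcal C$. The interior gradient estimate and the bound $k\le J$ now give
\[
q:=|\nabla v|^2+\tfrac12k^2v^2\le e^{CJ}\qquad\mbox{on }\mathcal C.
\]

{\em Step 3. Inside the circle.} We use Dong's inequality \cite{Dong}, whose proof is short. Let $H$ be the trace-free part of the Hessian of $v$. Then $\nabla q=2H\nabla v$ and $\Delta q=2|H|^2-k^2|\nabla v|^2$. In two dimensions, $|\nabla q|^2=2|H|^2|\nabla v|^2\le2|H|^2q$. Hence $\Delta\log q\ge-k^2$ wherever $q>0$.

The disk bounded by $\mathcal C$ does not meet $\ov D$. The maximum principle for $\log q+k^2|x|^2/4$ gives $q\le e^{C(J+K^2)}$ in this disk. Integrating $\nabla v$ from $y$ to $x_0$, we obtain $|v(x_0)|\le e^{C(J+K^2)}$. By \eqref{J} and Young's inequality,
\[
L(r)\le CK^2+C\delta^{-2}K\sqrt{L(r-\delta)}\le\tfrac1{32}L(r-\delta)+C\delta^{-4}K^2.
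\]

{\em Step 4. Iteration.} Use this with $r=3/2+2^{-i-1}$ and $\delta=2^{-i-2}$ for $i=0,1,\dots$. Since $L(3/2)$ is finite,
\[
L(2)\le CK^2\sum_{i\ge0}(16/32)^i\le CK^2.
\]
This proves \eqref{growthest}. The last assertion follows from Lemma \ref{criterion}.
\end{proof}

\subsection{Sharp bounds for the interaction}

Write $H_m=H_m^{(1)}$ for the Hankel functions, and put
\[
S_M(x):=\Big(\sum_{|m|\le M}|H_m(x)|^2\Big)^{1/2}.
\]

\begin{theorem}\label{sharp}
There are absolute constants $c_1,C_1,C_2>0$ such that, for $kR\ge C_2$ and $|z_0|\ge3R$,
\begin{equation}\label{twosided}
\tfrac13\,S_{c_1k^2R^2}(k|z_0|)\ \le\ \sup_{D\subset B_R}\I_D(z_0)\ \le\ 10\,S_{C_1k^2R^2}(k|z_0|).
\end{equation}
In particular, the supremum is comparable to $(kR^2/|z_0|)^{1/2}$ for $|z_0|\ge2C_1kR^2$, and it is at least $e^{ck^2R^2}$ for $3R\le|z_0|\le ckR^2$.
\end{theorem}

\begin{proof}
We may take $R=1$. We need the following facts from \cite[\S13.73--13.74]{Wat}. The modulus $|H_m(x)|$ increases with $|m|$ and decreases with $x$. Moreover,
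\begin{equation}\label{H1}
|H_m(x)|^2\ge\frac2{\pi x}\quad(m\ge1),\qquad |H_m(x)|^2\le\frac2{\pi\sqrt{x^2-m^2}}\quad(x>m\ge0).
\end{equation}
The identity $xH_m'=-mH_m+xH_{m-1}$ gives $x(\log|H_m|)'\le x-m$ for $m\ge1$. Hence
\begin{equation}\label{H2}
|H_m(x_2)|\le(x_1/x_2)^{m/2}|H_m(x_1)|,\qquad0<x_1\le x_2\le m/2.
\end{equation}

{\em Upper bound.} In polar coordinates, consider
\[
u^i=\sum_m\alpha_mJ_m(kr)e^{im\phi},\qquad u^s=\sum_m\beta_mH_m(kr)e^{im\phi}\quad(r>1),
\]
with $\|\alpha\|_{\ell^2}\le1$. These incident fields are superpositions of plane waves, and duality gives $\I_D(z_0)=\sup_\alpha|u^s(z_0)|$. Since $\sum J_m^2=1$, we have $|u^i|\le1$. Conservation of energy gives $\|\beta\|_{\ell^2}^2=-\Re\sum\ov{\alpha_m}\beta_m$, so $\|\beta\|_{\ell^2}\le1$.

Let $A\ge1$ be the constant in \eqref{growthest}. Choose an integer $M$ with
\begin{equation}\label{M}
12k\le M\le C_1k^2,\qquad18A\sqrt{2M+1}\,(2/3)^{M/2}\le1.
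\end{equation}
Put $X:=\max_{|x|=2}|u^s|$, so that $|\beta_mH_m(2k)|\le X$. Split the series for $u^s$ at $|m|=M$. By the Cauchy--Schwarz inequality and \eqref{H2},
\[
|u^s(x)|\le S_M(3k)+9(2/3)^{M/2}X\qquad\mbox{for }|x|\ge3.
\]
Theorem \ref{growth}, applied to the total field, yields
\[
X\le1+A\big(1+S_M(3k)+9(2/3)^{M/2}X\big).
\]
The last term is at most $X/2$ by \eqref{M}, and $S_M(3k)\ge1$ by \eqref{H1}. Therefore
\[
X\le6A\,S_M(3k)\le6A\sqrt{2M+1}\,(2/3)^{M/2}|H_M(2k)|\le|H_M(2k)|.
\]

Let $x:=k|z_0|\ge3k$ and $m\ge M$. The three-term recurrence gives
\[
\frac{|H_{m+1}(x)|/|H_m(x)|}{|H_{m+1}(2k)|/|H_m(2k)|}\le\frac{2m/(3k)+1}{m/k-1}\le\frac9{11}.
\]
Thus $|\beta_mH_m(x)|\le(9/11)^{|m|-M}|H_M(x)|$ for $|m|>M$. Summing, we find
\[
|u^s(z_0)|\le S_M(x)+9|H_M(x)|\le10\,S_M(x).
\]

{\em Lower bound.} Let $l:=\lfloor c_1k^2\rfloor$. If $c_1$ is small and $C_2$ is large, then $l\ge1$ and $B_1$ contains $2l$ disjoint closed disks of radius $3/k$. Each has first Dirichlet eigenvalue below $k^2$.

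Take $D_0=Q=B_1$, and let $f\ne0$ be a real trigonometric polynomial of degree at most $l$. After small open arcs are removed from the circle, there remain at most $2l$ disjoint closed arcs $I_j$, on each of which $f$ has one sign. Join each $I_j$ to its own disk by a path in $B_1$ that avoids the other disks and paths. This can be done one path at a time, since a disk with one path to the boundary does not disconnect the remaining region. Thin neighborhoods of these figures provide the domains $U_j$. So $f$ is a limit in $L^1$ of admissible functions. By Theorem \ref{resonance}, the right side of \eqref{rankone} with $t=0$ is a limit of triples of obstacles in $B_1$.

Rotate so that $z_0$ lies on the positive real axis. Take
\[
f=\sum_{|m|\le l}b_m|H_m(k)|e^{im\phi},\qquad b_m=b_{-m}\in\R.
\]
Separation of variables gives $\|W_f\|^2_{L^2}=32\pi\|b\|_{\ell^2}^2$ and
\[
w_f(z_0)=\sum_{|m|\le l}b_me_m,\qquad e_m:=H_m(k|z_0|)\,\frac{|H_m(k)|}{H_m(k)}=e_{-m}.
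\]
Let $b$ be whichever of the vectors $\Re e$ and $\Im e$ has the larger norm. Then the root mean square of $w_f(z_0)W_f/d$ is
\[
|w_f(z_0)|/\|b\|_{\ell^2}\ge\|b\|_{\ell^2}\ge S_l(k|z_0|)/\sqrt2.
\]
This function is a limit of differences $u^s_{D_j}(z_0,\cdot)-u^s_{B_1}(z_0,\cdot)$. The triangle inequality gives the lower bound in \eqref{twosided}, since $2\sqrt2<3$.

The statement for $|z_0|\ge2C_1k$ follows from \eqref{H1}. For $k|z_0|\le l/4$, \eqref{H1} and \eqref{H2} give
\[
|H_l(k|z_0|)|\ge2^{l/2}|H_l(l/2)|\ge2^{l/2}\big(4/(\pi l)\big)^{1/2}.
\]
This proves the last statement.
\end{proof}

\begin{remark}{\rm
The exponent in \eqref{growthest} cannot be replaced by $o(k^2R^2)$. Otherwise we could take $M=o(k^2R^2)$ in \eqref{M}, and the resulting upper bound would contradict the lower bound in \eqref{twosided} for large $|z_0|$.}
\end{remark}

\section{Hiding and displacing the reference point in three dimensions}\label{Three}

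In this section $n=3$. We begin with the wave numbers for which a safe distance exists.

\begin{theorem}\label{below}
If $k^2<\la_2(\Omega)$, then the interaction is uniformly weak in $\Omega$.
\end{theorem}

\begin{proof}
Let $\Omega_j$ be the $j\delta$-neighborhood of $\Omega$, $j=1,2,3$. For small $\delta$ these are smooth obstacles, the shell $\Omega_3\setminus\ov\Omega$ is connected, and $\la:=\la_2(\Omega_3)>k^2$. We verify \eqref{inward}. It suffices to consider a real $D$-solution $v$ with $|v|\le1$ outside $\Omega_2$.

The functions $v_\pm:=\max\{\pm v-1,0\}$ have disjoint compact supports in $\Omega_3\setminus\ov D$. By the min-max principle, one of them satisfies $\|\nabla v_\pm\|_{L^2}^2\ge\la\|v_\pm\|_{L^2}^2$. Changing the sign of $v$ if necessary, we assume that it is $v_+$. Testing the equation with $v_+$ gives
\[
\|\nabla v_+\|^2_{L^2}=k^2\int v_+(v_++1)\,dx,
\qquad\mbox{so}\qquad
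\|v_+\|_{L^2}\le\frac{k^2|\Omega_3|^{1/2}}{\la-k^2}.
\]
By Kato's inequality, $-\Delta v_+\le k^2(v_++1){\bf 1}_{\Omega_3}$ in $\R^3$. The Newtonian kernel is locally square integrable. Hence $v\le A_1$, with $A_1$ independent of $D$ and $v$.

The function $p:=A_1-v$ is nonnegative and solves $\Delta p+k^2p=k^2A_1$ in the shell. It is at most $A_1+1$ on $\pa\Omega_2$. The inhomogeneous Harnack inequality \cite[Theorems 8.17 and 8.18]{GT} bounds $p$ on $\pa\Omega_1$, independently of $D$ and $v$. This is \eqref{inward}.
\end{proof}

The planar construction used one cavity for each arc of constant sign. In space, channels can pass over one another, and two cavities serve any number of signs.

\begin{lemma}\label{free}
Let $D_0$ be a smooth obstacle with a component $Q$ such that $\la_2(Q)<k^2$, and let $z_0\notin\ov{D_0}$. Let $W$ be a real linear combination of functions $u_{D_0}(z,\cdot)$ with $z\notin\ov{D_0}$. For $b\in\R$ and $t\in\R\setminus\{0\}$, put
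\[
w:=b+i\gamma\int_{\Sp^2}W\,\ov{u_{D_0}(z_0,\cdot)}\,ds,\qquad d:=t-i\gamma\|W\|^2_{L^2}.
\]
Then
\[
\T_{D_0}(z_0)+d^{-1}\big(W(-\hx)W(\hth),\ wW(\hth),\ w^2\big)
\]
is a limit of triples $\T_{D_j}(z_0)$, where $D_j$ is obtained from $D_0$ by replacing $Q$ with finitely many balls with disjoint closures in $Q$.
\end{lemma}

\begin{proof}
We first show that every finitely supported real measure $f$ on $\Gamma=\pa Q$ is admissible. Let $I_\pm$ be the sets of its positive and negative atoms. Let $O_\pm$ be two nodal domains of a second Dirichlet eigenfunction of $Q$, so that $\la_1(O_\pm)<k^2$. By general position there are disjoint polygonal trees $T_\pm\subset Q\cup I_\pm$ joining a point of $O_\pm$ to all points of $I_\pm$.

In $\R^3$, a finite union of segments has zero capacity and does not disconnect a domain. So there is a compact connected set $K_\pm\subset O_\pm\setminus T_\mp$ which meets $T_\pm$ and supports a test function with Rayleigh quotient below $k^2$. The compact sets $K_+\cup T_+$ and $K_-\cup T_-$ are disjoint. Thin Lipschitz neighborhoods of them in $Q$ are the required domains.

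Next we show that $(W,b)$ is a limit of pairs $(W_f,\Re w_f(z_0))$ with such $f$. These pairs form a real linear subspace of $C(\Sp^2)\times\R$. A real continuous functional on this space has the form $(W,b)\mapsto\Re\int W\,d\mu+\beta b$, with a complex measure $\mu$ and $\beta\in\R$. If it annihilates the subspace, then
\[
v(x):=\Re\int_{\Sp^2}u_{D_0}(x,\hth)\,d\mu(\hth)+\beta\,\Re G_{D_0}(z_0,x)
\]
has zero Cauchy data on $\Gamma$. By unique continuation, $v=0$ outside $\ov{D_0}\cup\{z_0\}$. The singularity at $z_0$ forces $\beta=0$, and then the functional annihilates $(W,b)$. The Hahn--Banach theorem gives the approximation.

Finally, \eqref{flux} shows that $\Im w_f(z_0)=\gamma\int W_f\,\ov{u_{D_0}(z_0,\cdot)}\,ds$. So $w_f(z_0)\to w$ along the approximating sequence. Theorem \ref{resonance} completes the proof.
\end{proof}

\begin{theorem}\label{hide}
Let $k^2>\la_2(\Omega)$ and $z_0\notin\ov\Omega$. Let $p$ be any real linear combination of functions $u_\Omega(z,\cdot)$ with $z\notin\ov\Omega$. Then there are smooth obstacles $D_j\subset\Omega$ such that, uniformly in the directions,
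\begin{equation}\label{spoof}
u^\infty_{D_j}\to u^\infty_\Omega,\qquad u_{D_j}(z_0,\cdot)\to p,\qquad|g_{D_j}(z_0)|\to\infty.
\end{equation}
In particular:
\begin{enumerate}[(1)]
\item $\sup_{D\subset\Omega}\I_D(z_0)=\infty$ at every point $z_0\notin\ov\Omega$.
\item There are smooth $D_j\subset\Omega$ such that $u^\infty_{D_j\cup\{z_0\}}(\cdot,\cdot,\tau)\to u_\Omega^\infty$ uniformly, for each $\tau\in\C$, in both models \eqref{model1} and \eqref{model2}.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma \ref{free} with $D_0=Q=\Omega$, $W=p-u_\Omega(z_0,\cdot)$ and $b=t\to\infty$. Then $1/d\to0$, $w/d\to1$ and $|w^2/d|\to\infty$. A diagonal argument gives \eqref{spoof}.

The function $u_\Omega(z_0,\cdot)$ is not zero, by Rellich's lemma applied to $G_\Omega(\cdot,z_0)$. Taking for $p$ a large multiple of it proves (1). Taking $p=0$ proves (2).
\end{proof}

In part (2) the data no longer depend on $\tau$, so an observer could notice that the reference has failed. A second resonator removes this warning. Let $j_*=4.4934\ldots$ be the first positive zero of the spherical Bessel function $j_1$, so that $\la_2(B_R)=j_*^2/R^2$. Write $\Omega_h:=\Omega+h$.

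\begin{theorem}\label{move}
Suppose that $\Omega$ contains two disjoint closed balls of radius greater than $j_*/k$. Let $h\in\R^3$ and $z_0\notin\ov\Omega\cup\ov{\Omega_h}$. Then there are smooth obstacles $D_j\subset\Omega$ such that, in the model \eqref{model2},
\[
\big|u^\infty_{D_j\cup\{z_0\}}(\hx,\hth,\tau)\big|\longrightarrow\big|u^\infty_{\Omega_h\cup\{z_0\}}(\hx,\hth,\tau)\big|
\]
uniformly in $\hx$ and $\hth$, for every $\tau$ with $\tau g_{\Omega_h}(z_0)\ne1$.
\end{theorem}

\begin{proof}
Put $z_1:=z_0-h$. Translating the whole system gives $|u^\infty_{\Omega_h\cup\{z_0\}}|=|u^\infty_{\Omega\cup\{z_1\}}|$. By \eqref{model2}, it suffices to find $D_j$ with $\T_{D_j}(z_0)\to\T_\Omega(z_1)$.

Let $\Pi$ be a plane strictly separating the two balls. Exhaust $\Omega\setminus\Pi$ by smooth obstacles containing both balls. Their resolvents converge to that of $\Omega$, by monotone convergence of forms. By Lemma \ref{continuity}, it is enough to approximate $\T_{D_0}(z_1)$ for each obstacle $D_0$ of this exhaustion. The balls lie in different components $Q$ and $Q'$ of $D_0$, and both components have $\la_2<k^2$.

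Apply Lemma \ref{free} to $Q$, with $W=u_{D_0}(z_1,\cdot)-u_{D_0}(z_0,\cdot)$ and $b=t$ large. We obtain a smooth obstacle $D_1$, still having the component $Q'$, for which the first two entries of $\T_{D_1}(z_0)$ are as close as we wish to those of $\T_{D_0}(z_1)$. By \eqref{flux},
\[
\Im g_D(z)=\gamma\big(\|u_D(z,\cdot)\|^2_{L^2}-4\pi\big),
\]
so the imaginary parts of the third entries are close as well.

Now apply Lemma \ref{free} to $D_1$ and $Q'$, with $W=0$ and $b=1$. In the limit this adds $(0,0,1/t)$ to the triple. Since $t\ne0$ is arbitrary, it removes any difference between the real parts of the third entries.
\end{proof}

\section{Examples and discussions}\label{Disc}

\textbf{Example PhaseRetrieval.} Take the strengths $\tau=1,-1,i$ used in \cite{JLZ}. Let $r_\tau$ be the measured values of $|u^\infty_{D\cup\{z_0\}}|$, with errors at most $\eps\le1$. If the interaction is uniformly weak, expanding the squares in \eqref{weak} gives, for large $\rho$,
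\[
\Big|\,u_D^\infty-\tfrac14e^{ikz_0\cdot(\hth-\hx)}\big[r_1^2-r_{-1}^2+i(2r_i^2-r_1^2-r_{-1}^2)\big]\Big|
\le C(k,\Omega)\big(\eps+\rho^{\frac{1-n}2}\big).
\]
By Theorem \ref{growth}, this holds for all planar obstacles in $\Omega$. No bound on their curvature, number of components or trapping is needed. By Theorem \ref{below}, it also holds for all obstacles in a three-dimensional ball with $kR<j_*$.

\medskip
\textbf{Example Translation.} Let $n=3$ and $kR>j_*$, and let $z_0$ lie outside $\ov{B_R}\cup(\ov{B_R}+h)$. Apply Theorem \ref{hide}(2) to both balls. For any finite set of strengths, we obtain obstacles $D\subset B_R$ and $\widetilde D\subset B_R+h$ whose phaseless data are both arbitrarily close to $|u^\infty_{B_R}|$. This holds in both models, although $|h|$ and $|z_0|$ may be as large as we like. So at any positive noise level, no algorithm can locate every sound-soft target from these data. Geometric assumptions such as those in \cite[Theorem 2.6]{JLZ} cannot simply be dropped.

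\medskip
Theorems \ref{hide} and \ref{move} concern approximate data and do not assert exact nonuniqueness. The obstacles in them have many components and depend on $k$ and $z_0$. The constants in Section \ref{Two} are absolute but not explicit, because Lemma \ref{local} is proved by compactness. We have not treated the borderline case $k^2=\la_2(\Omega)$ in three dimensions, or other boundary conditions.

\end{document}
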